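# Exact Worst-Case Residual Exponents for Viscosity Approximation with Varying Parameters in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Inprasit's viscosity scheme for a generalized equilibrium problem and finitely many nonexpansive mappings with a common solution. The step sizes and weights satisfy the usual uniform bounds, and the coefficients $\alpha_n$ of the $k$-contraction decrease to zero with $1/\alpha_{n+1}-1/\alpha_n\le\sigma<1-k$. Suppose that the step sizes and inner weights change by $O(\alpha_n^q)$ per iteration, and the relaxation parameters by $O(\alpha_n^r)$. We prove that the iterates converge strongly and that each constraint has residual $o(\alpha_n^{\nu/2})$ at the last iterate, where
$$\nu=\min\big\{1,\ \max\{q/2,\ q-1/2\},\ \max\{1/2,\ r\}\big\}.$$
Neither an error bound nor summable variation of the step sizes and weights is assumed. In the worst case over problems and admissible parameters, the exponent is exact for all $q,r\ge0$. Our lower bounds match up to a constant factor, except for a logarithmic factor when $r$ alone determines $\nu$.

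**Keywords:** Generalized equilibrium problem; Nonexpansive mapping; Viscosity approximation; Rate of asymptotic regularity.

**2020 Mathematics Subject Classification:** 47H09; 47J25; 65K15.

## 1 Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $P_C$ is the metric projection onto $C$. A mapping is *nonexpansive* if it is $1$-Lipschitz, and a *$k$-contraction* if it is $k$-Lipschitz with $k<1$. We write $\operatorname{Fix}(T)$ for the fixed point set of $T$. For $\alpha>0$, a mapping $A:C\to H$ is *$\alpha$-inverse strongly monotone* if
$$\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2\qquad(x,y\in C).$$
Given also $F:C\times C\to\mathbb R$, the generalized equilibrium problem asks for a point of
$$EP=\{z\in C: F(z,y)+\langle Az,y-z\rangle\ge0\ \text{ for all }y\in C\}.$$
For $F=0$ this is the solution set $VI(C,A)$ of a variational inequality.

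In 2007, Takahashi and Takahashi [16] used Moudafi's viscosity method [13] to find a point of $EP\cap\operatorname{Fix}(T)$ when $A=0$. In 2008 they treated inverse strongly monotone $A$ [17]. In 2009, Kangtunyakarn and Suantai [8] combined nonexpansive mappings $T_1,\dots,T_N:C\to C$ into the *$S$-mapping* $S_n=U_{n,N}$, where
$$U_{n,0}=I,\qquad U_{n,j}=a_{n,j}T_jU_{n,j-1}+b_{n,j}U_{n,j-1}+c_{n,j}I,$$
and the weights $a_{n,j},b_{n,j},c_{n,j}$ are nonnegative with sum $1$.

In 2010, Inprasit [7] considered, for a contraction $f$, the scheme
$$
\begin{cases}
F(z_n,y)+\langle Ax_n,y-z_n\rangle+\dfrac1{\lambda_n}\langle y-z_n,z_n-x_n\rangle\ge0\quad(y\in C),\\[2mm]
x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_nS_nz_n,\qquad \gamma_n=1-\alpha_n-\beta_n,
\end{cases}\tag{1.1}
$$
with $x_n,z_n\in C$. His main theorem asserts strong convergence to a point of
$$\Omega=EP\cap\bigcap_{i=1}^N\operatorname{Fix}(T_i).$$
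It assumes $\Omega\neq\emptyset$, $\alpha_n\to0$, $\sum\alpha_n=\infty$, and bounds on the parameters which imply condition (P) of Section 2 for large $n$. It also imposes three variation conditions: $\sum|\alpha_{n+1}-\alpha_n|<\infty$, $\lambda_n/\lambda_{n+1}\to1$, and increments of the weights tending to zero. It gives no rate.

Variation conditions of this kind are now known to be unnecessary for convergence. See Maingé [12], Aoyama and Kohsaka [1] and, for countable $W$-mapping systems, Sulaver [15].

The quantitative theory is less complete. For one mapping, Sabach and Shtern [14] and Lieder [11] proved $O(1/n)$ residual bounds. For two mappings in an alternating scheme, Leuştean and Pinto [10] bounded each residual by $O(n^{-1/2})$ when the relaxation is constant. Their rates for varying parameters, and those of Cheval [5] for families of mappings, assume summable variation. Barros, Guigues, Behling and Santos [2] and Sulaver [15] obtain rates with freely varying operators, but they assume Hölder error bounds.

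In this paper we determine how the speed at which the parameters vary governs the rate of (1.1), without any error bound. Let $\rho(x)$ be the largest of the $N+1$ individual residuals at $x$, defined in (2.2). Theorem 3.1 bounds $\rho(x_n)$ by the *quadratic* variation of the parameters. This gives a rate in every case covered by [7] (Corollary 3.3). For regularly decreasing $\alpha_n$ it gives the exponent stated in the abstract.

For example, let $\alpha_n=\kappa/(n+n_0)$ with $\kappa>1/(1-k)$. If $\beta_n$ changes by $O(1/n)$ per step, while $\lambda_n$ and the weights change by $O(n^{-q})$, the result is as follows.

| Range of $q$ | Bound for $\rho(x_n)$ |
|---|---|
| $0\le q\le1$ | $o(n^{-q/4})$ |
| $1\le q\le3/2$ | $o(n^{-(2q-1)/4})$ |
| $q\ge3/2$ | $o(n^{-1/2})$ |

The first line needs no condition on the increments of $\beta_n$. Theorem 3.2 shows that all three lines are optimal, even for a single trajectory. Thus $n^{-3/2}$ is the critical speed of variation for keeping the rate of constant parameters. Without any variation condition, the scheme still converges but has no uniform rate.

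The new results are the estimates of Theorem 3.1(b), (c) and the lower bounds. The convergence statement in Theorem 3.1(a) is of the known type just described, and we include a short proof of it.

## 2 Preliminaries

We assume the standard conditions on $F$:

- (A1) $F(x,x)=0$;
- (A2) $F(x,y)+F(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;
- (A4) $F(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 2.1** ([4, 6]). *For $\lambda>0$ and $x\in H$ there is exactly one $J_\lambda x\in C$ such that $F(J_\lambda x,y)+\lambda^{-1}\langle y-J_\lambda x,J_\lambda x-x\rangle\ge0$ for all $y\in C$. Moreover,*
$$\|J_\lambda x-J_\lambda y\|^2\le\|x-y\|^2-\|(x-J_\lambda x)-(y-J_\lambda y)\|^2 .$$

**Lemma 2.2** ([3]). *If $T:C\to C$ is nonexpansive, then $\operatorname{Fix}(T)$ is closed and convex. If $x_n\in C$, $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$, then $x\in\operatorname{Fix}(T)$.*

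For $a,b,c\ge0$ with $a+b+c=1$ we use the identity
$$\|ax+by+cw\|^2=a\|x\|^2+b\|y\|^2+c\|w\|^2-ab\|x-y\|^2-ac\|x-w\|^2-bc\|y-w\|^2.\tag{2.1}$$

Put $Q_\lambda=J_\lambda(I-\lambda A)$. Then $z_n=Q_{\lambda_n}x_n$ and $\operatorname{Fix}(Q_\lambda)=EP$. For $\lambda\le2\alpha$, the mapping $Q_\lambda$ is nonexpansive. Define
$$T_0=Q_{2\alpha},\qquad \rho(x)=\max_{0\le i\le N}\|x-T_ix\|.\tag{2.2}$$
The function $\rho$ is $2$-Lipschitz and vanishes exactly on $\Omega$.

Our standing assumption on the parameters is that $\alpha_n\ge0$ and that, for some $\eta\in(0,1/2)$ and all $n$,
$$\eta\le\frac{\lambda_n}{2\alpha}\le1-\eta,\qquad \beta_n,\gamma_n\ge\eta,\qquad a_{n,j}\ge\eta\ \ (j\le N),\qquad a_{n,j}\le1-\eta\ \ (j<N).\tag{P}$$
Put $V_n=S_nQ_{\lambda_n}$, which is nonexpansive and fixes each point of $\Omega$. We measure its change by
$$\delta_n=\frac{|\lambda_{n+1}-\lambda_n|}{2\alpha}+\sum_{j=1}^N\big(|a_{n+1,j}-a_{n,j}|+|b_{n+1,j}-b_{n,j}|+|c_{n+1,j}-c_{n,j}|\big).$$
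Unless stated otherwise, $M$ is a positive constant depending only on $N$ and $\eta$. It may change from line to line.

**Lemma 2.3.** *Let $x\in C$ and $\lambda,\lambda'>0$.*

(a) $\|Q_\lambda x-Q_{\lambda'}x\|\le|1-\lambda'/\lambda|\,\|x-Q_\lambda x\|$.

(b) *If $\lambda\le2\alpha(1-\eta)$ and $p\in EP$, then* $\|Q_\lambda x-p\|^2\le\|x-p\|^2-\frac\eta2\|x-Q_\lambda x\|^2$.

*Proof.* (a) Let $y=Q_\lambda x$ and $y'=Q_{\lambda'}x$. Test the inequality defining each point at the other, add, and use (A2). This gives
$$\Big\langle y'-y,\frac{y-x}{\lambda}-\frac{y'-x}{\lambda'}\Big\rangle\ge0 .$$
Hence $\|y'-y\|^2\le(\lambda'/\lambda-1)\langle y'-y,y-x\rangle$.

(b) Let $w=\lambda(Ax-Ap)$. Inverse strong monotonicity gives $\|x-p-w\|^2\le\|x-p\|^2-\eta\|w\|^2$. By Lemma 2.1,
$$\|Q_\lambda x-p\|^2\le\|x-p\|^2-\eta\|w\|^2-\|x-Q_\lambda x-w\|^2,$$
and (b) follows. ∎

**Lemma 2.4.** *Assume* (P). *For $x\in C$ and $p\in\Omega$,*

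(a) $\rho(x)^2\le M\langle x-V_nx,x-p\rangle$;

(b) $\|x-V_nx\|\le M\rho(x)$;

(c) $\|V_{n+1}x-V_nx\|\le M\delta_n\rho(x)$.

*Proof.* We drop the index $n$ from the parameters. Put $y=y_0=Q_\lambda x$ and $y_j=a_jT_jy_{j-1}+b_jy_{j-1}+c_jy$, so that $y_N=V_nx$.

(a) Let $E=2\langle x-y_N,x-p\rangle$ and $\Delta_j=\|y-p\|^2-\|y_j-p\|^2\ge0$. Then
$$E=\big(\|x-p\|^2-\|y-p\|^2\big)+\Delta_N+\|x-y_N\|^2,$$
and all three terms are nonnegative. Lemma 2.3(b) gives $\|x-y\|\le M\sqrt E$. By Lemma 2.3(a), $\|x-T_0x\|\le\|x-y\|/\eta\le M\sqrt E$.

By (2.1),
$$\Delta_j\ge(a_j+b_j)\Delta_{j-1}+a_jb_j\|T_jy_{j-1}-y_{j-1}\|^2+a_jc_j\|T_jy_{j-1}-y\|^2 .$$
Hence $\Delta_j\le\eta^{-N}E$ for all $j$. For $j<N$, one of $b_j,c_j$ is at least $\eta/2$. So $T_jy_{j-1}$ is within $M\sqrt E$ of $y_{j-1}$ or of $y$. By induction, $T_jy_{j-1}$ and $y_j$ are within $M\sqrt E$ of $x$ for $j<N$. This also holds for $j=N$, because
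$$a_N(T_Ny_{N-1}-x)=(y_N-x)-b_N(y_{N-1}-x)-c_N(y-x).$$
Finally, $\|x-T_jx\|\le\|x-T_jy_{j-1}\|+\|y_{j-1}-x\|\le M\sqrt E$.

(b) Lemma 2.3(a) gives $\|x-y\|\le2\|x-T_0x\|$. Also $\|T_jy_{j-1}-x\|\le\|y_{j-1}-x\|+\rho(x)$. By induction, all the points $y_j$ and $T_jy_{j-1}$ are within $M\rho(x)$ of $x$.

(c) Use primes for the objects belonging to $n+1$. By Lemma 2.3(a), $\|y'-y\|\le M\delta_n\rho(x)$. Both triples of weights sum to $1$, so
$$
\begin{aligned}
y_j'-y_j={}&a_j'(T_jy_{j-1}'-T_jy_{j-1})+b_j'(y_{j-1}'-y_{j-1})+c_j'(y'-y)\\
&+(a_j'-a_j)(T_jy_{j-1}-x)+(b_j'-b_j)(y_{j-1}-x)+(c_j'-c_j)(y-x).
\end{aligned}
$$
The bounds obtained in (b) and induction on $j$ finish the proof. ∎

The next lemma supplies the operators for the lower bounds. They act almost as rotations, until the iterate enters a half-space where the residual is large.

**Lemma 2.5.** *Let $B,B'$ be bounded skew-adjoint operators on a real Hilbert space $X$. Let $\ell\in X$ be a unit vector, $\vartheta>0$ and $0<\mu\le1$. Put $p(x)=\max\{\langle x,\ell\rangle-\vartheta,0\}$. On $H=X\oplus\mathbb R$ define*
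$$
\begin{aligned}
T(x,t)&=\big((I-B')^{-1}x,\ 0\big),\\
A(x,t)&=\big(x-(I+B)^{-1}x+\tfrac12\mu p(x)\ell,\ \tfrac12(t-\sqrt\mu\,p(x))\big).
\end{aligned}
$$
*Then $T$ is nonexpansive, $A$ is $\frac12$-inverse strongly monotone, and $T0=A0=0$. Identify $X$ with $X\oplus\{0\}$. For $x\in X$ and $0\le\lambda\le1$,*
$$\|Ax\|\ge\tfrac12\sqrt\mu\,p(x),\tag{2.3}$$
$$\|T(x-\lambda Ax)-x-(B'-\lambda B)x\|\le\|B'^2x\|+\|B'Bx\|+\|B^2x\|+\mu p(x).\tag{2.4}$$

*Proof.* The operators $(I+B)^{-1}$ and $(I-B')^{-1}$ have norm at most $1$, and $I-(I+B)^{-1}$ is $1$-inverse strongly monotone.

Let $W(x,t)=(\mu p(x)\ell,\ t-\sqrt\mu\,p(x))$, and let $\Delta$ denote the difference of values at two points. Then
$$\langle\Delta W,(\Delta x,\Delta t)\rangle\ge\mu(\Delta p)^2+(\Delta t)^2-\sqrt\mu\,\Delta p\,\Delta t\ge\tfrac12\|\Delta W\|^2 .$$
So $W/2$ is $1$-inverse strongly monotone. A sum of two such mappings is $\frac12$-inverse strongly monotone, which gives the assertion about $A$.

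The last coordinate of $Ax$ gives (2.3). For (2.4), put $R=(I-B')^{-1}$ and use
$$I-(I+B)^{-1}=B-(I+B)^{-1}B^2,\qquad R=I+RB'=I+B'+RB'^2 .\qquad∎$$

## 3 Main Results

For $q,r\ge0$ put
$$\nu_1(q)=\min\{1,\max\{q/2,\ q-1/2\}\},\qquad\nu_2(r)=\min\{1,\max\{1/2,\ r\}\}.$$

**Theorem 3.1.** *Let $F$ satisfy* (A1)–(A4), *let $A$ be $\alpha$-inverse strongly monotone, and let $T_1,\dots,T_N:C\to C$ be nonexpansive with $\Omega\ne\emptyset$. Let $f:C\to H$ be a $k$-contraction. Let $\{x_n\}\subset C$ be generated by* (1.1) *under* (P); *the inclusion is automatic if $x_1\in C$ and $f(C)\subset C$. Let $z$ be the unique solution of $z=P_\Omega f(z)$, and put*
$$D=\max\{\|x_1-z\|,\ \|f(z)-z\|/(1-k)\}.$$
*Then $\|x_n-z\|\le D$ for all $n$, and the following hold.*

(a) *If $\alpha_n\to0$ and $\sum\alpha_n=\infty$, then $x_n\to z$ strongly.*

(b) *Whenever $1\le m\le n$ and $\sum_{j=m}^{n-1}\alpha_j\le1$,*
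$$\rho(x_n)^2\le MD\|x_n-z\|\Big(\frac1{n-m+1}+\sum_{j=m}^{n-1}(\alpha_j^2+\delta_j^2)\Big)^{1/2}.$$

(c) *Suppose that there are constants $\sigma,K,q,r\ge0$ such that, for all $n$,*
$$0<\alpha_n\to0,\qquad0\le\frac1{\alpha_{n+1}}-\frac1{\alpha_n}\le\sigma<1-k,\tag{R}$$
$$\delta_n\le K\alpha_n^q,\qquad|\beta_{n+1}-\beta_n|\le K\alpha_n^r.\tag{V}$$
*Put $\nu=\min\{\nu_1(q),\nu_2(r)\}$. Then*
$$\rho(x_n)^2\le M'D\|x_n-z\|\,\alpha_n^\nu\qquad(n\ge1),$$
*where $M'$ depends only on $N,\eta,k,\sigma,K,\alpha_1$. In particular, $\rho(x_n)\le\sqrt{M'}D\alpha_n^{\nu/2}$ and $\rho(x_n)=o(\alpha_n^{\nu/2})$.*

Condition (R) holds for $\alpha_n=\kappa/(n+n_0)$ with $\kappa>1/(1-k)$. It also holds for $\alpha_n=(n+n_0)^{-s}$ with $0<s<1$ and $n_0$ large.

*Proof.* The point $z$ exists and is unique because $P_\Omega f$ is a contraction of $C$. If $\|x_n-z\|\le D$, then $f(x_n)$ and $V_nx_n$ are also within $D$ of $z$, and hence so is $x_{n+1}$. This proves the first assertion. We may assume $D>0$.

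Write
$$R_n=\|x_n-z\|^2,\qquad\rho_n=\rho(x_n),\qquad G_n=x_n-V_nx_n,\qquad g_n=\|G_n\|.$$
Lemma 2.4(a) gives
$$\rho_n^2\le Mg_n\|x_n-z\|.\tag{3.1}$$
By (2.1),
$$
\begin{aligned}
R_{n+1}&\le\alpha_nD^2+(1-\alpha_n)R_n-\gamma_n\big(R_n-\|V_nx_n-z\|^2\big)-\beta_n\gamma_ng_n^2\\
&\le\alpha_nD^2+R_n-2\eta^2\langle G_n,x_n-z\rangle .
\end{aligned}
$$
Using Lemma 2.4(a) again, we get
$$\rho_n^2\le M(R_n-R_{n+1}+\alpha_nD^2).\tag{3.2}$$

*Proof of (a).* The vector $x_{n+1}-z-\alpha_n(f(z)-z)$ has norm at most $(1-(1-k)\alpha_n)\|x_n-z\|$. Therefore
$$R_{n+1}\le(1-(1-k)\alpha_n)R_n+2\alpha_n\langle f(z)-z,x_{n+1}-z\rangle.\tag{3.3}$$

Fix $\varepsilon>0$. There is $\tau>0$ such that $\langle f(z)-z,x-z\rangle\le\varepsilon$ whenever $x\in C$, $\|x-z\|\le D$ and $\rho(x)\le\tau$. Otherwise Lemma 2.2 would give $p\in\Omega$ with $\langle f(z)-z,p-z\rangle\ge\varepsilon$, contrary to $z=P_\Omega f(z)$.

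By Lemma 2.4(b),
$$\rho_{n+1}\le\rho_n+2\|x_{n+1}-x_n\|\le M\rho_n+4D\alpha_n .$$
So there is $\tau'>0$ such that, for large $n$, $\rho_n\le\tau'$ implies $\rho_{n+1}\le\tau$. In that case (3.3) gives
$$R_{n+1}\le(1-(1-k)\alpha_n)R_n+2\varepsilon\alpha_n.\tag{3.4}$$
If instead $\rho_n>\tau'$ and $n$ is large, then (3.2) gives $R_{n+1}\le R_n-\alpha_nD^2$, which also implies (3.4). Since $\sum\alpha_n=\infty$, we obtain $\limsup R_n\le2\varepsilon/(1-k)$. This proves (a).

*Proof of (b).* Put $h_j=f(x_j)-x_j$ and $w=(x_{j+1}-V_jx_{j+1})-G_j$. We have $x_{j+1}-x_j=-\gamma_jG_j+\alpha_jh_j$, and $I-V_j$ is $\frac12$-inverse strongly monotone. Hence
$$2\langle w,-\gamma_jG_j+\alpha_jh_j\rangle\ge\|w\|^2 .$$
Since $\gamma_j$ and $1-\gamma_j$ are at least $\eta$ and $\|h_j\|\le2D$, it follows that
$$\|G_j+w\|^2\le g_j^2-\frac{1-\gamma_j}{\gamma_j}\|w\|^2+\frac{2\alpha_j}{\gamma_j}\|w\|\|h_j\|\le g_j^2+\Big(\frac{2D\alpha_j}\eta\Big)^2 .$$
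By Lemma 2.4(c),
$$g_{j+1}\le\big(g_j^2+(2D\alpha_j/\eta)^2\big)^{1/2}+M\delta_j\rho_{j+1}.$$
Iterate this using $((s+t)^2+e^2)^{1/2}\le(s^2+e^2)^{1/2}+t$ for $s,t\ge0$. For $l\le n$ we obtain
$$g_n\le\Big(g_l^2+\frac{4D^2}{\eta^2}\sum_{j=l}^{n-1}\alpha_j^2\Big)^{1/2}+M\sum_{j=l}^{n-1}\delta_j\rho_{j+1}.\tag{3.5}$$

Summing (3.2) gives $\sum_{j=m}^n\rho_j^2\le MD^2$. By Lemma 2.4(b), some $l\in[m,n]$ therefore satisfies $g_l^2\le MD^2/(n-m+1)$. By the Cauchy–Schwarz inequality, the last term of (3.5) is at most $MD(\sum_{j=m}^{n-1}\delta_j^2)^{1/2}$. Now (3.1) gives (b).

*Proof of (c).* Here constants may depend on all the quantities allowed for $M'$. Condition (R) implies
$$\frac1{\alpha_n}\le\frac1{\alpha_1}+n-1,\qquad\frac{\alpha_n}{\alpha_{n+1}}\le1+\sigma\alpha_n,\qquad0\le\alpha_n-\alpha_{n+1}\le\alpha_n^2.\tag{3.6}$$
In particular $\sum\alpha_n=\infty$, so (a) applies. It remains to prove the displayed estimate in (c).

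*Case $\nu\le1/2$.* Then $q\ge2\nu$. If $n<1/\alpha_1$, then $\alpha_n\ge\alpha_1/2$, and the estimate follows from $\rho_n\le2\|x_n-z\|$.

Otherwise put $m=n-\lfloor\alpha_n^{-2\nu}/2\rfloor$. By (3.6), $m\ge1$. For $m\le j\le n$ we have $1/\alpha_j\ge1/\alpha_n-(n-m)\ge1/(2\alpha_n)$. Thus $\sum_{j=m}^{n-1}\alpha_j\le1$ and $\alpha_j^2+\delta_j^2\le M\alpha_n^{4\nu}$. The expression under the square root in (b) is then at most $M\alpha_n^{2\nu}$, as required.

*Case $\nu>1/2$.* Then $q\ge\nu+1/2$ and $r\ge\nu$. Put
$$\omega_n=\frac{\alpha_n}{1-\beta_n},\qquad W_n=\omega_nf+(1-\omega_n)V_n,\qquad e_n=\|x_n-W_nx_n\|.$$
We have $x_{n+1}=\beta_nx_n+(1-\beta_n)W_nx_n$, and $W_n$ is $(1-(1-k)\omega_n)$-Lipschitz. Hence
$$\|x_{n+1}-W_nx_{n+1}\|\le\beta_ne_n+(1-(1-k)\omega_n)(1-\beta_n)e_n=(1-(1-k)\alpha_n)e_n .$$
By (3.6) and (V), $|\omega_{n+1}-\omega_n|\le M\alpha_n^{1+\nu}$. So Lemma 2.4(c) yields
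$$
\begin{aligned}
e_{n+1}&\le(1-(1-k)\alpha_n)e_n+2D|\omega_{n+1}-\omega_n|+M\delta_n\rho_{n+1}\\
&\le(1-(1-k)\alpha_n)e_n+M\alpha_n^\nu\big(D\alpha_n+\rho_{n+1}^2/D\big).
\end{aligned}
$$
The second line uses $2\sqrt{\alpha_n}\,\rho_{n+1}\le D\alpha_n+\rho_{n+1}^2/D$.

Divide by $\alpha_{n+1}^\nu$ and apply (3.6) and (3.2). With $u_n=e_n/\alpha_n^\nu$ and $\sigma'=1-k-\sigma>0$, there are constants $M_1,M_2>0$ such that
$$u_{n+1}\le(1-\sigma'\alpha_n)u_n+\frac{M_1}D(R_{n+1}-R_{n+2})+M_2D\alpha_n .$$
Thus $v_n=u_n+M_1R_{n+1}/D$ satisfies
$$v_{n+1}\le(1-\sigma'\alpha_n)v_n+(\sigma'M_1+M_2)D\alpha_n .$$
By induction $v_n\le MD$. Consequently $g_n\le e_n+2D\omega_n\le MD\alpha_n^\nu$, and (3.1) completes the proof. ∎

We next show that $\nu$ cannot be increased. Fix $N\ge1$, $\alpha>0$, $q,r\ge0$ and a sequence $\{\alpha_n\}$ satisfying (R) with $k=0$ and $\alpha_1\le1/4$. A *test problem* is a choice of $H$ and of the remaining data of Theorem 3.1 such that:

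- $C=H$, $F=0$ and $0\in\Omega$;
- $x_1=u$ is a unit vector and $f\equiv u$;
- the weights of $S_n$ do not depend on $n$;
- (P) and (V) hold with $\eta=1/5$ and $K=1$.

Every test problem has $D\le1$.

**Theorem 3.2.** *With these data fixed, there is $c>0$ for which the following hold.*

(i) *For every sufficiently large $n$ there is a test problem with $\beta_j\equiv1/2$ and*
$$\rho(x_n)^2\ge c\,\alpha_n^{\nu_1(q)}.$$

(ii) *For every positive sequence $\varepsilon_n\to0$ there is a single test problem with $\beta_j\equiv1/2$ and $\rho(x_n)^2\ge\varepsilon_n\alpha_n^{\nu_1(q)}$ for infinitely many $n$.*

(iii) *If $r<1$, then for every sufficiently large $n$ there is a test problem with constant $\lambda_j$ and*
$$\rho(x_n)^2\ge c\,\alpha_n^{\nu_2(r)}\big(\log(1/\alpha_n)\big)^{-12}.$$

If $\nu=\nu_1(q)$, then (i) matches the uniform bound of Theorem 3.1(c), and (ii) shows that its little-$o$ statement is optimal. Otherwise $r<1$ and $\nu=\nu_2(r)$, so (iii) applies.

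*Proof.* By rescaling $A$ and $\lambda_j$ we may assume $\alpha=1/2$. Then $T_0=I-A$. Take $T_i=I$ with weights $(\frac12,0,\frac12)$ for $i<N$, and $T_N=T$ with weights $(1,0,0)$. Thus $S_j=T$.

We use $T$ and $A$ from Lemma 2.5, with $u\in X$. The iterates stay in the unit ball of $X$ and satisfy $x_{j+1}=\Phi_j(x_j)$, where
$$\Phi_j(x)=\alpha_ju+\beta_jx+\gamma_jT(x-\lambda_jAx).$$
For any comparison points $y_j\in X$,
$$\|x_{j+1}-y_{j+1}\|\le(1-\alpha_j)\|x_j-y_j\|+\|\Phi_j(y_j)-y_{j+1}\|.\tag{3.7}$$
By (2.3),
$$\rho(x_n)^2\ge\tfrac14\mu\,p(x_n)^2.\tag{3.8}$$
The aim is to keep the comparison path outside the half-space $\{p>0\}$ at most times, and to bring it inside at time $n$. The constants in $O(\cdot)$ below are absolute.

**Step 1. An error estimate for (i).** Let $\beta_j=1/2$ and $\lambda_j=1/4+s_j/2$ with $s_j\in[0,1]$. Given bounded skew-adjoint $B_0,B_1$, take
$$B=4(B_0-B_1),\qquad B'=3B_0-B_1$$
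in Lemma 2.5. Then $\frac12(B'-\lambda_jB)=B(s_j)$, where $B(s)=(1-s)B_0+sB_1$.

Put $\chi(y)=\max_{i,i'\in\{0,1\}}\|B_iB_{i'}y\|$. For unit vectors $y$, (2.4) and Taylor's formula give
$$\|\Phi_j(y)-e^{B(s_j)}y\|\le2\alpha_j+57\chi(y)+\mu p(y).$$
If $B_0u=0$ and $s_j=0$, then (2.4) also gives
$$\|\Phi_j(u)-u\|\le57\chi(u)+\mu p(u).$$

Fix $\varepsilon\le1/20$ with $1/\varepsilon\in\mathbb N$. Fix also an index $n_0$, and allow arbitrary $s_j\in[0,1]$ for $j<n_0$. For large $n$ we shall choose $m$ with $0\le n-m\le5\varepsilon/\alpha_n$, unit vectors $y_m=u,\dots,y_n$, and the remaining data so that:

- $B_0u=0$, and $s_j=0$ for $n_0\le j\le m$;
- $|s_{j+1}-s_j|\le\alpha_n^q$ for $m\le j<n$;
- $\ell=y_n$ and $\vartheta=1/2$.

The second condition gives $\delta_j\le\alpha_j^q$ on that range. By (R) and (3.6), we have $m\ge n/2$ for large $n$, and $\alpha_j\le2\alpha_n$ for $m\le j\le n$.

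Apply (3.7) with $y_j=u$ for $n_0\le j\le m$, using $\alpha_j\ge\alpha_n$, and then along the path. Since $\prod_{j=n_0}^{m-1}(1-\alpha_j)\to0$, we obtain
$$\|x_n-y_n\|\le o(1)+20\varepsilon+57E,$$
where
$$E=\frac{\chi(u)+\mu p(u)}{\alpha_n}+\sum_{j=m}^{n-1}\Big(\chi(y_j)+\mu p(y_j)+\|e^{B(s_j)}y_j-y_{j+1}\|\Big).$$

We shall arrange that $E=O(\varepsilon)+o(1)$. For a sufficiently small fixed $\varepsilon$ and large $n$, this gives $\|x_n-y_n\|\le1/4$. Then $p(x_n)\ge1/4$, and (3.8) yields
$$\rho(x_n)^2\ge\mu/64.\tag{3.9}$$

**Step 2. The final part of the path.** Let $Y$ be the complex space $L^2([-1,1],d\xi/2)$, regarded as a real Hilbert space. Let $e_0\in Y$ be the constant function $1$, and let $\Theta$ be multiplication by $\mathrm i\theta\xi$, where $0<\theta\le1$.

Suppose that $L\ge2$ is an integer, $vL\le1$ and $\theta vL^2\ge8$. By the *sweep* we mean the choice
$$s_{n-L+l}=lv,\qquad y_{n-L+l}=e^{\varphi_l\Theta}e_0,\qquad\varphi_l=\frac{vl(l-1)}2\qquad(0\le l\le L).$$
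Along the sweep, $y_{j+1}=e^{s_j\Theta}y_j$. For $l<L$,
$$\langle y_{n-L+l},y_n\rangle=\frac{\sin t}t,\qquad t=\theta(\varphi_L-\varphi_l)\ge\frac{\theta vL(L-l)}4 .$$
Since $|\sin t|/t\le1/2$ for $t\ge2$, we get $|\langle e_0,y_n\rangle|\le1/2$. Moreover, $p(y_j)\ne0$ for at most $8/(\theta vL)$ indices $j\in[n-L,n)$. Thus the choice
$$\mu=\varepsilon\theta vL\qquad\text{gives}\qquad\sum_{j=n-L}^{n-1}\mu p(y_j)\le4\varepsilon.\tag{3.10}$$

**Step 3. The three ranges of $q$.**

*Range $q\ge3/2$.* Take $X=\mathbb R$, $u=1$, $B_0=B_1=0$, $m=n$ and $\mu=\varepsilon\alpha_n$. Then $E\le\varepsilon$.

*Range $1\le q<3/2$.* Take $X=Y$, $u=e_0$, $B_0=0$, $B_1=\Theta$ and
$$L=\lfloor\varepsilon/\alpha_n\rfloor,\qquad v=\alpha_n^q,\qquad\theta=\sqrt{\varepsilon\alpha_n},\qquad m=n-L.$$
Then $vL\le1$ and $\theta vL^2\asymp\alpha_n^{q-3/2}\to\infty$, so the sweep is available. We have $p(u)=0$, and $\chi\le\varepsilon\alpha_n$ on unit vectors. The last summand in $E$ vanishes. By (3.10), $E=O(\varepsilon)$ with $\mu\asymp\alpha_n^{q-1/2}$.

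*Range $0\le q<1$.* Take
$$L=\lceil64\varepsilon^{-2}\alpha_n^{-q}\rceil,\qquad v=1/L,\qquad\theta=\varepsilon/\sqrt L .$$
The sweep is available, and (3.10) gives $\mu\asymp\alpha_n^{q/2}$. Now $\theta^2$ is too large for the iterates to wait at $e_0$. We let them wait at a vector on which the operators are much weaker, and then carry them to $e_0$. Transport through a chain of orthogonal directions by switching operators also occurs in the construction of Kopecká and Müller [9].

Put $L_i=2^iL/\varepsilon$ and $\theta_i=\pi/(2L_i)$. Let $d$ be the largest even integer with $L_d\le\varepsilon/\alpha_n$. Since $q<1$, we have $d\to\infty$.

Let $X=Y\oplus\operatorname{span}\{e_1,\dots,e_d\}$, with the new vectors orthonormal. For $1\le i\le d$ define
$$P_ie_i=\theta_ie_{i-1},\qquad P_ie_{i-1}=-\theta_ie_i,\qquad P_i=0\ \text{ on }\{e_{i-1},e_i\}^\perp .$$
Extend $\Theta$ by zero and set
$$B_0=\sum_{i\text{ odd}}P_i,\qquad B_1=\Theta+\sum_{i\text{ even}}P_i,\qquad u=e_d .$$
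In each operator the summands act on mutually orthogonal subspaces. Hence $\|B_0\|=\theta_1\le\theta=\|B_1\|$. Also $B_0u=0$.

Starting with $s=0$, perform the following stage for $i=d,d-1,\dots,1$.

1. For $L$ steps keep $y_j=e_i$, while $s_j$ moves in increments of size $v$ to $1$ if $i$ is even, or to $0$ if $i$ is odd.
2. For $L_i$ steps keep $s_j$ fixed and put $y_{j+1}=e^{P_i}y_j$. This carries $e_i$ to $e_{i-1}$.

After stage $1$ we have $y=e_0$ and $s=0$. Finish with the sweep. The total number of steps is at most $4L_d+L\le5\varepsilon/\alpha_n$, and it determines $m$. We estimate the three kinds of terms in $E$.

Before the sweep, $|\langle y_j,y_n\rangle|=|\langle y_j,e_0\rangle\langle e_0,y_n\rangle|\le1/2$. So $p(u)=0$, and the terms containing $p$ total at most $4\varepsilon$ by (3.10).

The term $\|e^{B(s_j)}y_j-y_{j+1}\|$ is at most $\theta_i$ in the first part of stage $i$, and zero in the second part. During the sweep it is at most $\|B_0\|=\theta_1$. Here we use $\|e^{Z}-e^{Z'}\|\le\|Z-Z'\|$ for skew-adjoint $Z,Z'$. These terms total at most $L\sum_i\theta_i+L\theta_1=O(\varepsilon)$.

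For $l\ge1$, both $B_0$ and $B_1$ map $\operatorname{span}\{e_l,\dots,e_d\}$ into $\operatorname{span}\{e_{l-1},\dots,e_d\}$ with norm at most $\theta_l$. Thus $\chi(y_j)\le\theta_{i-1}\theta_{i-2}=8\theta_i^2$ in stage $i\ge3$. These stages contribute at most $\sum_i16L_i\theta_i^2=O(\varepsilon)$. The remaining steps number at most $9L/\varepsilon$, and each has $\chi(y_j)\le\theta^2=\varepsilon^2/L$. They contribute at most $9\varepsilon$. Finally, $L_d>\varepsilon/(4\alpha_n)$ gives $\chi(u)/\alpha_n\le8\theta_d^2/\alpha_n\to0$.

Hence $E=O(\varepsilon)+o(1)$ in this range too.

In all three ranges $\mu\asymp\alpha_n^{\nu_1(q)}$, with constants independent of $n_0$. Taking $n_0=1$ and $s_j=s_n$ for $j\ge n$, we obtain (i) from (3.9).

**Step 4. Proof of (ii).** After time $n$, the sequence $s_j$ can be returned to $0$ in finitely many increments of size at most $\alpha_j^q$. For $q\le1$ this follows from $\sum\alpha_j^q=\infty$. For $1<q<3/2$, use $4L$ increments of size $v/4$; this is allowed because $\alpha_j\ge\alpha_n/2$ when $n\le j\le n+1/\alpha_n$. For $q\ge3/2$ there is nothing to do.

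Apply Steps 1–3 successively, each time taking $n_0$ after the preceding return. This produces one admissible sequence $\{s_j\}$, data $(H_i,T^{(i)},A^{(i)},u_i)$ and times $n_i\to\infty$. The $i$th problem satisfies (i) at time $n_i$. Choose $n_i$ so large that $\varepsilon_{n_i}\le2^{-i}c$.

Put $t_i=2^{-i/2}$. On $\bigoplus_{i\ge1}H_i$ take the direct sums of the mappings $t_iT^{(i)}(\cdot/t_i)$ and of the mappings $t_iA^{(i)}(\cdot/t_i)$, and take $u=(t_iu_i)_i$. This is a test problem. The $i$th component of its trajectory is $t_i$ times the trajectory of the $i$th problem. Therefore $\rho(x_{n_i})^2\ge2^{-i}c\,\alpha_{n_i}^{\nu_1(q)}$, which proves (ii).

**Step 5. The construction for (iii).** We may assume $1/2\le r<1$. We vary $\gamma_j$ in resonance with several rotations. Let $d$ be the largest integer with $2^dd^7\alpha_n\le\alpha_n^r$, and put
$$\Delta=d^5\alpha_n,\qquad\Lambda=2^d\Delta,\qquad b=\frac1{8d},\qquad h=\frac b{4d},\qquad\mu=\frac\Lambda{d^6}.$$
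Then $d\asymp\log(1/\alpha_n)$, $\Lambda\le\alpha_n^r/d^2$ and $\Lambda\asymp\alpha_n^r/d^2$.

In Lemma 2.5 take $X=\mathbb C^d$, regarded as a real space, and
$$B=0,\qquad B'=\operatorname{diag}(\mathrm i2^l\Delta)_{l=0}^{d-1},\qquad\ell=u=d^{-1/2}(1,\dots,1),\qquad\vartheta=b-3h .$$
Let $\lambda_j\equiv1/2$. Define
$$Z(t)=e^{tB'}u,\qquad\zeta(t)=\langle Z(t),u\rangle=\frac1d\sum_{l=0}^{d-1}\cos(2^l\Delta t),\qquad\psi(t)=\int_0^t(4+\zeta(s))\,ds .$$
Let $t_j$ solve $\psi(t_j)=j-n$. Put $\gamma_j=t_{j+1}-t_j$ for $j\le n$, put $\gamma_j=\gamma_n$ for $j>n$, and let $\beta_j=1-\alpha_j-\gamma_j$.

We have $3\le\psi'\le5$ and $|\psi''|\le\Lambda$. The mean value theorem gives $\gamma_j\in[1/5,1/3]$ and $|\gamma_{j+1}-\gamma_j|\le\Lambda$. Together with (3.6), this verifies (P) and (V) for large $n$.

Set
$$w(t)=\int_0^te^{(t-s)B'}\big(u-bZ(s)\big)\psi'(s)\,ds .$$
Its $l$th coordinate is
$$d^{-1/2}e^{\mathrm i2^l\Delta t}\int_0^t\big(e^{-\mathrm i2^l\Delta s}-b\big)\psi'(s)\,ds .$$
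The integrand has period $2\pi/\Delta$, modulus at most $10$, and mean $1/(2d)-4b=0$. Hence $\|w(t)\|\le20\pi/\Delta$. Since $\int_{t_j}^{t_{j+1}}\psi'=1$, we also have, for $j<n$,
$$w(t_{j+1})=e^{\gamma_jB'}w(t_j)+u-bZ(t_{j+1})+O(\Lambda).\tag{3.11}$$

**Step 6. The estimate for (iii).** Let $m$ be the least index with $\alpha_m\le d^{5/2}\alpha_n$. For large $n$, (3.6) gives $\alpha_m\ge d^{5/2}\alpha_n/2$. For $m\le j\le n$ use the comparison points
$$y_j=bZ(t_j)+\alpha_jw(t_j).$$
Here $\|\alpha_jw(t_j)\|=O(d^{-5/2})=o(h)$. In particular $\|y_j\|\le1$ for large $n$, and $y_n=bu$.

By (3.11) and (3.6),
$$y_{j+1}=\alpha_ju+(1-\alpha_j)e^{\gamma_jB'}y_j+O(\alpha_j\Lambda+\alpha_j^2/\Delta).$$
By (2.4) and Taylor's formula,
$$\Phi_j(y_j)=\alpha_ju+(1-\alpha_j)e^{\gamma_jB'}y_j+O\big(\alpha_j\Lambda+\Lambda^2+\mu p(y_j)\big).$$
For large $n$ we have $\Lambda\le d^{-5/2}$, $\alpha_j/\Delta\le d^{-5/2}$ and $\Lambda^2\le\alpha_jd^{-4}$. Also, (3.6) gives
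$$\prod_{j=m}^{n-1}(1-\alpha_j)\le\alpha_n/\alpha_m\le2d^{-5/2}.$$
Iterating (3.7) therefore yields
$$\|x_n-y_n\|=O\Big(d^{-5/2}+\mu\sum_{j=m}^{n-1}(1-\alpha_n)^{n-1-j}p(y_j)\Big).\tag{3.12}$$

Suppose that $t$ has distance greater than $\pi/\Lambda$ from $(2\pi/\Delta)\mathbb Z$. Write $\Delta t\equiv s\pmod{2\pi}$ with $\pi2^{-d}<|s|\le\pi$. Some $l\in\{0,\dots,d-1\}$ satisfies $\pi/2<2^l|s|\le\pi$. Hence $\zeta(t)\le1-1/d$.

Consequently, for large $n$, $p(y_j)=0$ unless $t_j$ is within $\pi/\Lambda$ of $(2\pi/\Delta)\mathbb Z$. In every case $p(y_j)\le4h$. Among any $\lceil1/\alpha_n\rceil$ consecutive indices, the number of such exceptional $j$ is
$$O\big((1+\Delta/\alpha_n)(1+1/\Lambda)\big)=O(d^5/\Lambda).$$
Split the sum in (3.12) into blocks of this length. The weights decrease geometrically from block to block, so the second term in (3.12) is $O(\mu hd^5/\Lambda)=O(h/d)$.

Thus $\|x_n-y_n\|=o(h)$. Since $p(y_n)=3h$, we have $p(x_n)\ge h$ for large $n$. By (3.8),
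$$\rho(x_n)^2\ge\mu h^2/4\asymp\alpha_n^rd^{-12}.$$
This proves (iii). ∎

We close with two consequences. The hypotheses of [7, Theorem 3.1] imply (P) after finitely many terms are discarded, and they imply $\delta_n\to0$. The first corollary therefore adds a rate to that theorem in its full generality.

**Corollary 3.3.** *In the setting of Theorem 3.1, put*
$$\tau_n=\frac2n+\max_{n/2\le j\le n}(\alpha_j+\delta_j).$$
*Then $\rho(x_n)\le MD\tau_n^{1/4}$. If $\alpha_n\to0$ and $\sum\alpha_n=\infty$, then $x_n\to z$ and $\rho(x_n)=o(\tau_n^{1/4})$.*

*Proof.* Take $m=n-\lfloor1/\tau_n\rfloor\ge n/2$ in Theorem 3.1(b). Then $\sum_{j=m}^{n-1}\alpha_j\le1$, and the expression under the square root is at most $2\tau_n$. The last assertion follows from Theorem 3.1(a). ∎

**Corollary 3.4.** *In the setting of Theorem 3.1, let $F=0$, so that*
$$x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_nS_nP_C(x_n-\lambda_nAx_n).$$
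*Let $\alpha_n=\kappa/(n+n_0)\le1/4$ with $\kappa>1/(1-k)$. Then $x_n$ converges strongly to a point of $VI(C,A)\cap\bigcap_i\operatorname{Fix}(T_i)$. The residuals $\|x_n-P_C(x_n-2\alpha Ax_n)\|$ and $\|x_n-T_ix_n\|$ are*

(a) *$o(n^{-1/4})$ if $\delta_n=O(1/n)$;*

(b) *$o(n^{-1/2})$ if $\delta_n=O(n^{-3/2})$ and $|\beta_{n+1}-\beta_n|=O(1/n)$.*

*In neither case does a faster prescribed rate hold for all problems and parameters satisfying the assumptions.*

*Proof.* Here $J_\lambda=P_C$. Apply Theorem 3.1(c) with $(q,r)=(1,0)$ and $(q,r)=(3/2,1)$, and then Theorem 3.2(ii). ∎

**Remark 3.5.** The lower bounds concern the worst parameter sequence with a given speed of variation. A particular sequence may do better. We do not determine whether a logarithmic factor is necessary in Theorem 3.2(iii), and we have not optimized its power.
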